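# How Many Rounds Does Batch Normalization Cost Federated Learning on Non-IID Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with batch normalization (BN), the clients can reproduce the centralized gradient once they share the global batch statistics and the gradients with respect to those statistics. For a network with $L$ BN layers of width $d$, the FedTAN algorithm of Wang, Shi and Chang does this in $3L$ rounds, with $O(Ld)$ words per client. In this paper, we determine how far the number of rounds can be reduced, and at what price. Standard synchronized BN uses $2L$ rounds. We prove that, for wide networks and every $1\le r<L$, finishing in $L+r$ rounds requires $\Omega((Ld/r)^2)$ words per client. In particular, going from $2L$ to $2L-1$ rounds already costs as much as a weight matrix. With $L$ rounds, no data-independent volume suffices. These bounds hold for arbitrary randomized protocols, for any number of clients from two up, and on plain ReLU networks. We also develop a protocol that matches the lower bound at high precision, up to a constant factor, for all $r$. In that regime, a budget of one model upload makes $L+\Theta(\sqrt L)$ rounds necessary and sufficient.

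## 1 Introduction

BN [2] normalizes each channel of a deep network by its mean and variance over the data. In FL with non-i.i.d. data, the local values of these *statistical parameters* differ from the global ones. Wang, Shi and Chang [1] identified a second mismatch, in the gradients with respect to (w.r.t.) the statistical parameters. Their algorithm, FedTAN, removes both by layer-wise aggregation. It uses two rounds per layer in the forward pass and one in the backward pass, followed by a round for the model.

These messages are short but numerous. In the ResNet-20 experiment of [1], they make up about 1% of the bits and 98% of the rounds. It is therefore natural to ask how many rounds can be saved by sending longer messages.

The backward aggregation is linear in the unknown gradients, so clients can save rounds by uploading Jacobians. We find the optimal rate of this exchange, summarized below. A word has $b$ bits, where $2^{-b}$ is the target accuracy. The lower bounds hold for all $b\ge2$, and the upper bounds match them for large $b$.

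| Rounds | Words per client |
|---|---|
| $3L$ (FedTAN) or $2L$ (synchronized BN) | $O(Ld)$ |
| $2L-1$ | $\Theta(d^2)$ |
| $L+r$, for $1\le r<L$ | $\Theta((Ld/r)^2)$ |
| $L$ | no data-independent bound |

### 1.1 Related Works

Firstly, several FL methods avoid layer-wise aggregation by freezing the statistics [1, 3], sharing running statistics [4], or using control variates [5]. They reuse information from earlier iterations rather than compute the current global quantities. In data-parallel training, synchronized BN [6] computes these quantities exactly, and it can aggregate means and variances together [7]. Backpropagation has also been parallelized by multiplying Jacobians [8]. To our knowledge, no lower bound for the synchronization task has been published.

Secondly, the classical obstacle to saving rounds is pointer chasing [9, 10]. We handle the forward pass by the argument of Nisan and Wigderson [9]. The backward pass calls for a linear analogue. The closest work is that of Langberg, Li, Mani Jayaraman and Rudra [11]. They study a chain of matrix–vector products over $\mathbb F_2$ on a line network, and show inductively that the partial products keep high min-entropy. Cai and Zhu [12] bound the entropy of uniformly random linear images over finite fields. We follow the same broad idea over the reals, for approximate answers and clients that all speak in every round. Our main tool pairs John's theorem [16] with the Brascamp–Lieb inequality, a pairing introduced by Ball [17].

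Finally, the total communication for linear systems and regression is studied in [13, 14], without a limit on rounds. Our protocol uses classical iterative refinement [15]. Rounded preconditioned iterations are also used to save communication in [14].

### 1.2 Contributions

1. **Lower bound for all protocols.** With $N$ clients, synchronizing in $L+r$ rounds takes $\Omega(N(Ld/r)^2b)$ bits (Theorem 1). The key step is an entropy bound for random matrix–vector products (Lemma 1).
2. **Realization by BN.** We construct a plain ReLU network whose batch means follow a chain of pointers, and whose variance gradients then follow a chain of matrices. Both chains are stored in the clients' data.
3. **Matching protocol.** We show that a coarse, banded copy of the Jacobian is enough to attain the lower bound at high precision (Theorem 2).

**Synopsis:** Section 2 defines the task. Section 3 states the lower bound, and Section 4 constructs the hard instances. Section 5 develops the protocol, and Section 6 concludes. The Appendix proves the lower bound.

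## 2 Federated Learning with Batch Normalization

### 2.1 Batch Normalization

As in [1], a network with input $X^0$ computes

$$
Y^{\ell+1}=G_\ell(X^\ell)\quad(0\le \ell\le L),\qquad
X^\ell=\gamma^\ell\,\frac{Y^\ell-\mu^\ell}{\sqrt{(\sigma^\ell)^2+\epsilon}}+\beta^\ell\quad(1\le \ell\le L).
$$

BN acts channel by channel, each BN layer has at most $d$ channels, and $\epsilon>0$ is a fixed constant. We call $\gamma/\sqrt{\sigma^2+\epsilon}$ the *gain* of a channel. The network is a *plain ReLU network* if $G_0$ is affine and every other $G_\ell$ is a ReLU followed by an affine map.

Client $i\in[N]$ holds a dataset $\mathcal D_i$, with weight $p_i=|\mathcal D_i|/|\mathcal D|$ in the global dataset $\mathcal D$. The mean $\mu^\ell$ and variance $(\sigma^\ell)^2$ of $Y^\ell$ are taken over $\mathcal D$. Let $\mathcal S$ list these statistical parameters. Let $\lambda$, written $\Delta\mathcal S$ in [1], list the gradients of the global mean loss w.r.t. them.

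For a vector $\mathbf s$, run the network with $\mathbf s$ in place of $\mathcal S$. Let $F_i(\mathbf s)$ be the mean loss on $\mathcal D_i$. Let $\Phi_i(\mathbf s)$ list the moments $\mathbb E_{\mathcal D_i}[Y^\ell]$ and $\mathbb E_{\mathcal D_i}[(Y^\ell-\mu^\ell)^2]$, where the centre $\mu^\ell$ stays at its true value. Define

$$
c_i=\nabla F_i(\mathcal S),\qquad J_i=\big(\partial\Phi_i/\partial\mathbf s\big)(\mathcal S)^\top,\qquad c=\sum_ip_ic_i,\qquad J=\sum_ip_iJ_i .
$$

The global second moment is stationary in its centre at the global mean. Hence the chain rule gives

$$
\lambda=c+J\lambda. \tag{1}
$$

The block of $J_i$ in position $(\ell,\ell')$ vanishes unless $\ell'>\ell$. The backward aggregation of FedTAN solves (1) by back substitution.

**Assumption 1.** The maps $G_\ell$ and the loss are differentiable at the activations of all samples. Moreover, $\|c_i\|$, $\|J_i\|$ and $\|(I-J)^{-1}\|$ are at most $\kappa$, where $\kappa\ge2$.

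Norms are Euclidean or spectral, and $\log$ is the natural logarithm.

### 2.2 Synchronization Protocols

All parties know the network, its weights, the dataset sizes and $\kappa$. They may share random bits, and local computation is free. In each round, all clients upload messages simultaneously, and then the server broadcasts.

At the end of round $\ell\le L$, the global statistics of layer $\ell$ are announced exactly and at no charge. This represents the usual forward aggregation of $2d$ numbers per client and layer. It can only strengthen a lower bound.

A protocol has *volume* $C$ if the clients never upload more than $C$ bits in total. Messages are self-delimiting, so for fixed random bits the uploads take at most $2^C$ values.

**Definition 1.** $\mathsf C(R)$ is the least volume of an $R$-round protocol with the following guarantee. On every instance satisfying Assumption 1, the server outputs $\hat\lambda$ with $\|\hat\lambda-\lambda\|\le2^{-b}$, with probability at least $2/3$.

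## 3 How Much Does Saving a Round Cost?

### 3.1 Source of the Cost

Split the layers into $r+1$ groups, each with $m\asymp Ld/r$ channels. Section 4 shows that (1) can contain a recursion $v_t=A_tv_{t-1}$ between these groups, with essentially arbitrary $m\times m$ matrices held alternately by two teams of clients. It also makes $v_0$ depend on the last step of the forward pass.

The direct protocol then learns $v_r$ in round $L+r+1$. To finish earlier, some team has to describe its matrix before it knows which vector the matrix will act on. The next theorem shows that this takes about $m^2b$ bits per client, however the description is spread over matrices and rounds.

### 3.2 Lower Bound

**Theorem 1.** *There are constants $k_0,k_1\ge1$ and $k_2>0$, depending only on $\epsilon$, such that the following hold whenever $N,L,b\ge2$ and $d\ge k_0L\log(2d)$.*

*(a) If $1\le r\le L-1$ and $\kappa\ge(NLdb)^{k_1}$, then*

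$$
\mathsf C(L+r)\ \ge\ k_2\,N\Big(\frac{Ld}{r}\Big)^2b .
$$

*(b) If $\kappa\ge(NLd)^{k_1}$, then $\mathsf C(L)\ge\kappa^{1/k_1}$.*

*Both bounds hold even for plain ReLU networks with the squared loss.*

*Proof:* see Appendix A.

Theorem 1 has the following consequences.

- At the volume of FedTAN, $2L$ rounds are optimal. One round fewer needs $\Omega(d^2)$ words per client instead of $O(Ld)$.
- At the volume of a model upload, $O(Ld^2)$ words per client, $L+\Omega(\sqrt L)$ rounds are needed.
- Neither high precision nor exploding gradients are responsible. The bound holds at accuracy $1/4$, and in (a) both $\kappa$ and the number of samples are polynomial.

## 4 Relation between the Data and the Statistical Parameters and Gradients

### 4.1 Two Chains

Fix integers $0\le r\le L-1$ and $K\ge1$, and assume $d\ge6L+10$. Put

$$
d'=\lfloor d/10\rfloor,\quad L'=\lfloor L/(r+1)\rfloor,\quad m=L'd',\quad N'=\lfloor N/2\rfloor,\quad \mathcal Z=\{9K+1,\dots,10K\}.
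$$

A *node* of layer $\ell$ is a pair $\nu=(\ell,j)$ with $j\in[d']$. For $0\le t\le r$, let $V_t$ be the set of the $m$ nodes with $L-(t+1)L'<\ell\le L-tL'$.

An instance is specified by objects $O=(O_1,\dots,O_{L+r+1})$:

- $O_1$ is an element $z_1\in\mathcal Z$.
- For $2\le\ell\le L$, $O_\ell$ is a map $f_\ell:\mathcal Z\to\mathcal Z$.
- $O_{L+1}$ is a table $T:\mathcal Z\to[-1,1]^{V_0}$.
- For $1\le t\le r$, $O_{L+1+t}$ consists of $N'$ matrices $A_{t,i}\in[-1,1]^{V_t\times V_{t-1}}$.

Form two disjoint teams of $N'$ clients. Team $s\bmod2$ holds $O_s$. For $s\le L+1$ its first client holds the whole object. Otherwise its $i$-th client holds $A_{t,i}$. Define

$$
z_\ell=f_\ell(z_{\ell-1}),\qquad v_0=T(z_L),\qquad A_t=\sum_iA_{t,i},\qquad v_t=A_tv_{t-1}.
$$

### 4.2 Datasets and Network

**Samples.** A sample has a *descriptor*, with coordinates $a^\ell,\bar a^\ell\in\mathbb R$ and $\iota^\ell\in\{0,1\}$ for $\ell\in[L]$, and $\xi^0,\xi^1\in[-1,1]^{d'}$. Its *profile* is

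$$
g_{(\ell,j)}=\iota^\ell\,\xi_j^{\chi(\ell)},\qquad \chi(\ell)=\lfloor(L-\ell)/L'\rfloor\bmod2 .
$$

We only use profiles supported on at most one node, or on two nodes from consecutive sets $V_t,V_{t-1}$. To encode one, set $\iota^\ell=1$ at the layers of these nodes and store the values in $\xi^0,\xi^1$.

The network input consists of the descriptor, the profile in layer 1, and one more coordinate $o^0$. Unspecified coordinates and all labels are zero. The total number $n\ge10$ of samples will not depend on $O$. In this section, $\mathbb E$ is the average over $\mathcal D$.

Two devices keep the variances independent of $O$. First, a *record* $(\ell,u,y)$, with $u\in\mathcal Z$ and $|y|\le1$, consists of three samples. Its *main* sample has $(a^\ell,\bar a^\ell)=(4u+y,4u)$. The other two have $(a^\ell,\bar a^\ell)=(\theta_\pm(4u+y),\theta_\pm(4u))$, where

$$
\theta_\pm(a)=\tfrac12\Big(-a\pm\sqrt{3\big((41K)^2-a^2\big)}\Big).
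$$

For $36K\le a\le41K$, we have $\theta_\pm(a)\in[-41K,0]$. The numbers $a,\theta_+(a),\theta_-(a)$ have sum $0$ and sum of squares $\frac32(41K)^2$.

Second, for $z\in\mathcal Z$ put

$$
y_\pm(z)=\frac{z}{40K}\pm\sqrt{\Big(1-\frac2n\Big)\Big(\frac1{16}-\Big(\frac z{40K}\Big)^2\Big)}\ \in[0.1,\,0.4].
$$

A feature that equals $y_\pm(z)$ on two samples and vanishes elsewhere has

$$
\text{mean }\ \frac{z}{20Kn}\qquad\text{and variance }\ \frac{1-2/n}{8n}. \tag{2}
$$

Every client has one zero sample, and encodes its objects as follows.

- For $z_1$, it has two samples with $o^0=y_\pm(z_1)$.
- For $f_{\ell+1}$, it has the two records $(\ell,u,y_\pm(f_{\ell+1}(u)))$ for each $u\in\mathcal Z$.
- For $T$, it has the record $(L,u,T(u)_\nu)$ for each $u\in\mathcal Z$ and $\nu\in V_0$. In this record, $g_\nu=1$ on the main sample and $g_\nu=-1/2$ on the other two.
- For each entry $A_{t,i}(\nu,\nu')=\sin2\varphi$, it has four samples with $(g_\nu,g_{\nu'})=\pm(\cos\varphi,\sin\varphi)$ and $\pm(\sin\varphi,\cos\varphi)$.

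Thus $n\le(NLdK)^{O(1)}$ and $\mathbb E[g_\nu]=0$. If $\nu'$ lies in a later layer than $\nu$, then

$$
\frac n2\,\mathbb E[g_\nu g_{\nu'}]=
\begin{cases}A_t(\nu,\nu'),&\nu\in V_t,\ \nu'\in V_{t-1},\\0,&\text{otherwise.}\end{cases} \tag{3}
$$

**Network.** A bounded signal passes unchanged through a ReLU if we add a large constant to $\beta$ and subtract it in the next affine map. We do this wherever no ReLU is written. Put $\Gamma=80Kn$, $\eta=\sqrt{\epsilon/(4\Gamma^3)}$ and $U^0=0$. BN layer $\ell$ has the following channels, at most $3L+5d'+5\le d$ in all.

1. *Descriptor channels* carry the descriptor.
2. *Gate channels* have inputs $\xi_j^{\chi(\ell')}+4\iota^{\ell'}-2$, for $\ell'\in\{\ell,\ell+1\}\cap[L]$. Applying a ReLU and subtracting $2\iota^{\ell'}$ yields $g_{(\ell',j)}$.
3. *Pointer channels* have inputs $\eta(a^\ell+\Gamma o^{\ell-1})$ and $\eta(\bar a^\ell+\Gamma o^{\ell-1})$, each in two copies.
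4. A *bus channel* has input $U^{\ell-1}$. Each node $\nu$ of the layer has a channel with input $U^{\ell-1}+g_\nu$.

Property 1 below shows, layer by layer, that all variances and all non-pointer means are independent of $O$. We can therefore fix $\gamma$ and $\beta$, independently of $O$, so that BN with the true statistics is the identity on non-pointer channels and has gain $1/\eta$ on pointer channels.

Write $P,\bar P$ for the centred pointer outputs, and $X_{\rm bus},X_\nu$ for the outputs in item 4. The two copies of each pointer channel are shifted by $\pm2$ to evaluate $\psi(x)=\mathrm{ReLU}(x+2)-\mathrm{ReLU}(x-2)$. The next affine map forms

$$
o^\ell=\psi(P)-\psi(\bar P),\qquad
U^\ell=X_{\rm bus}-\frac n2\sum_{\nu\text{ in layer }\ell}(\sigma_\nu^2+\epsilon)\,(X_\nu-X_{\rm bus}-g_\nu),
$$

where $\sigma_\nu^2=\mathbb E[g_\nu^2]$ enters as a fixed weight. The output is $4o^L+U^L$, and the loss is half its square.

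### 4.3 Relation in Forward Propagation

**Property 1.** *In layer $\ell$, the pointer channels have mean $4\eta z_\ell$, and all other statistical parameters are independent of $O$. We have $U^\ell=0$. The feature $o^\ell$ equals $y$ on the main sample of each record $(\ell,z_\ell,y)$ and vanishes elsewhere. No ReLU has input zero, and $\psi'(P)=\psi'(\bar P)$ on every sample.*

*Proof:* We use induction on $\ell$. On each record, and on each group of four samples, $\iota$ is constant. Every other descriptor coordinate has a sum and a sum of squares there that do not depend on $O$. Since $U^{\ell-1}=0$, this settles the statistics of the non-pointer channels and gives $U^\ell=0$. Gate inputs have absolute value at least 1.

The feature $o^{\ell-1}$ equals $y_\pm(z_\ell)$ on two samples and vanishes elsewhere. The features $a^\ell,\bar a^\ell$ have mean zero and vanish on these two samples, so they are uncorrelated with $o^{\ell-1}$. By (2), the pointer channels have mean $4\eta z_\ell$ and fixed variances. Hence

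$$
P=a^\ell+\Gamma o^{\ell-1}-4z_\ell,\qquad \bar P=\bar a^\ell+\Gamma o^{\ell-1}-4z_\ell .
$$

On the main sample of a record $(\ell,u,y)$, these are $4(u-z_\ell)+y$ and $4(u-z_\ell)$. Both lie in $[-1,1]$ if $u=z_\ell$. Otherwise they lie in the same flat piece of $\psi$, away from $\pm2$. Where $o^{\ell-1}\ne0$, we have $P=\bar P\ge8Kn-40K>2$. On all remaining samples, $P,\bar P\le-4z_\ell<-2$. ∎

### 4.4 Relation in Backward Propagation

**Property 2.** *The entries of $\lambda$ for the variances of the nodes in $V_t$ form the vector $v_t$.*

*Proof:* Differentiate w.r.t. the variance used to normalize node $\nu$, holding the other entries of $\mathbf s$ fixed. The derivative of $X_\nu$ is $-g_\nu/(2(\sigma_\nu^2+\epsilon))$. So the derivative of $U$ is $\frac n4g_\nu$, in this layer and in all later ones. Descriptor, gate and pointer channels are unaffected.

All later means have derivative zero, because $\mathbb E[g_\nu]=0$. So do the bus variances, because $U=0$. The variance of a later node $\nu'$ has derivative $\frac n2\mathbb E[g_\nu g_{\nu'}]$, which is given by (3). The loss has derivative $n\,\mathbb E[o^Lg_\nu]$. This equals $T(z_L)_\nu$ for $\nu\in V_0$ and is zero otherwise.

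The corresponding rows of (1) therefore read $\lambda_{V_0}=T(z_L)$ and $\lambda_{V_t}=A_t\lambda_{V_{t-1}}$. ∎

**Remark 1.** A channel depends on $\gamma$ and $\sigma^2$ only through its gain. Thus the gradient of the global loss w.r.t. the scale parameter of node $\nu$ is $-2\sqrt{\sigma_\nu^2+\epsilon}\,\lambda_\nu$. The proof of Theorem 1 uses only the node entries of $\lambda$. It therefore also applies to any method that gives the server the centralized *model* gradient to accuracy $2\sqrt\epsilon\,2^{-b}$.

### 4.5 Conditioning

**Property 3.** *Suppose that every entry of every product $A_t\cdots A_{t'}$, with $1\le t'\le t\le r$, is at most $3Ld$ in absolute value. Then Assumption 1 holds with $\kappa\le(nLd)^{O(1)}$.*

*Proof:* Call a quantity *moderate* if it is at most $(nLd)^{O(1)}$. All weights and activations are moderate, and so are the derivatives of a single layer.

An entry of $c_i$ or $J_i$ is a response to perturbing one statistical parameter while the others are *frozen*. An entry of $(I-J)^{-1}$ is such a response when the later ones are *recomputed*. It suffices to show that products of consecutive linearized layers are moderate in both modes.

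A layer acts on the features (descriptor, profile, $o$, $U$), viewed as vectors indexed by the samples. In this order its linearization is block triangular. Each block of a product is a sum of $O(L^3)$ terms with at most three off-diagonal factors each. So we only need to bound products of diagonal blocks.

The profile block is zero in both modes. In the frozen mode, the descriptor and $U$ blocks are identities. The $o$ block is zero, since $\psi'(P)=\psi'(\bar P)$.

In the recomputed mode, BN linearizes to its gain times the contraction

$$
\delta\ \mapsto\ \delta-\mathbb E\delta-\frac{(Y-\mu)\,\mathbb E[(Y-\mu)\delta]}{\sigma^2+\epsilon}.
$$

Hence the descriptor block has norm at most 1. In the $o$ block, the first two terms cancel between $P$ and $\bar P$. Each pointer variance is at most $2\eta^2\Gamma^2=\epsilon/(2\Gamma)$, so each of the two remaining terms has norm at most $1/2$. The $U$ block is

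$$
\delta\mapsto\delta-\mathbb E\delta+\frac n2\sum_{\nu\text{ in layer }\ell}g_\nu\,\mathbb E[g_\nu\delta].
$$

By (3), a product of consecutive $U$ blocks has the form $\delta\mapsto\delta-\mathbb E\delta+\frac n2\sum_{\nu,\nu'}M_{\nu\nu'}\,g_{\nu'}\mathbb E[g_\nu\delta]$. Each $M_{\nu\nu'}$ is $0$, $1$, or an entry of some $A_t\cdots A_{t'}$, so this product is moderate. ∎

## 5 Proposed Protocol

### 5.1 Overall Procedure

A direct way to use $r$ backward rounds is to split the layers into $r$ groups and upload the Jacobian within each group. This costs order $L^2d^2/r$ words, a factor $r$ above Theorem 1. We remove this factor by sending only about $b/r$ bits per Jacobian entry. The same rounds then serve both to move through the layers and to correct the rounding errors.

Set

$$
b'=b+r\log_2(8L\kappa^2),\qquad \rho=2^{-2b'/r},\qquad M=\kappa^22^{b'},\qquad \zeta_t=\frac{M\rho^t}{6\kappa}.
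$$

Let the diagonal matrix $\Lambda$ multiply the coordinates of layer $\ell$ by $2^{b'\ell/L}$. Put $c_i'=\Lambda c_i$ and $J_i'=\Lambda J_i\Lambda^{-1}$. Let $[\cdot]_t$ round each coordinate to the nearest multiple of $\zeta_t/\sqrt{2Ld}$.

**Algorithm 1: backward aggregation in $r$ rounds.**

1. Client $i$ keeps the blocks $(\ell,\ell')$ of $J_i'$ with $0<\ell'-\ell\le3L/r$ and rounds their entries to within $\rho/(16\kappa Ld)$. It uploads the result $\tilde J_i$ along with its message in round $L+1$. The server forms $\tilde J=\sum_ip_i\tilde J_i$.
2. Start from $x^0=0$ and $y_i^0=0$. In round $L+t$, for $t=1,\dots,r$:
   - Client $i$ uploads the increment $y_i^t-y_i^{t-1}=[\,c_i'+J_i'x^{t-1}-y_i^{t-1}\,]_t$.
   - The server broadcasts the increment $x^t-x^{t-1}=\big[(I-\tilde J)^{-1}\big(\sum_ip_iy_i^t-x^{t-1}\big)\big]_t$.
3. All parties output $\hat\lambda=\Lambda^{-1}x^r$.

### 5.2 Communication Overhead

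**Theorem 2.** *Under Assumption 1, for $1\le r\le L$, Algorithm 1 achieves $\|\hat\lambda-\lambda\|\le2^{-b}$. The number of bits that each client sends and receives is*

$$
O\Big(\Big(\frac{L^2d^2}{r^2}+Ld\Big)\big(b+r\log(\kappa Ld)\big)\Big).
$$

*In addition, $\mathsf C(2L)=O\big(NLd\,(b+\log(\kappa Ld))\big)$.*

*Proof:* For a block upper triangular matrix $B$, let $B(\omega)$ have its $j$-th block diagonal multiplied by $\omega^j$. If $|\omega|=1$, then $B(\omega)$ is unitarily similar to $B$. By the maximum principle, $\Lambda B\Lambda^{-1}=B(2^{-b'/L})$ has norm at most $\|B\|$. With $J'=\sum_ip_iJ_i'$, we get $\|J_i'\|\le\kappa$ and $\|(I-J')^{-1}\|\le\kappa$.

The discarded block diagonals have total norm at most $L\kappa2^{-3b'/r}\le\rho/(8\kappa)$. Rounding contributes at most another $\rho/(8\kappa)$. Hence

$$
\|J'-\tilde J\|\le\frac{\rho}{4\kappa},\qquad \|(I-\tilde J)^{-1}\|\le2\kappa .
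$$

The vector $x=\Lambda\lambda$ satisfies $x=\Lambda c+J'x$ and $\|x\|\le M$. Each round gives

$$
x^t-x=(I-\tilde J)^{-1}\big((J'-\tilde J)(x^{t-1}-x)+e\big)+e',
$$

where the rounding errors $e,e'$ have norm at most $\zeta_t$. By induction,

$$
\|x^t-x\|\le\tfrac\rho2M\rho^{t-1}+(2\kappa+1)\zeta_t\le M\rho^t .
$$

Since $\|\Lambda^{-1}\|\le1$, the final error is at most $M\rho^r=\kappa^22^{-b'}\le2^{-b}$.

The same estimate shows that every argument of $[\cdot]_t$ has norm at most $3\kappa M\rho^{t-2}$. So each transmitted number, including each entry of $\tilde J_i$, fits in $O(b/r+\log(\kappa Ld))$ bits. A client sends and receives at most $12L^2d^2/r+4rLd$ numbers, which proves the first claim.

For the last claim, run back substitution with all messages rounded. The result satisfies $\hat\lambda=c+J\hat\lambda+e$, where $e$ collects the rounding errors. Thus $\|\hat\lambda-\lambda\|\le\kappa\|e\|$, and $O(b+\log(\kappa Ld))$ bits per number suffice. ∎

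Under the hypotheses of Theorem 1(a), we have $Ld\le(Ld/r)^2$ and $Ld\le\kappa$. The two theorems therefore combine as follows.

**Corollary 1.** *Under the hypotheses of Theorem 1(a), if $b\ge r\log\kappa$, then*

$$
\mathsf C(L+r)=\Theta\big(N(Ld/r)^2\,b\big).
$$

## 6 Conclusion

We have determined the price of shortening the layer-wise aggregation of FedTAN. Its $3L$ rounds can be reduced to $2L$ with messages of the same order. Below that, $L+r$ rounds cost $\Theta((Ld/r)^2)$ words per client at high precision, and $L$ rounds admit no data-independent bound.

For $b<r\log\kappa$, our bounds differ by a factor $O(r\log\kappa/b)$, and we leave this gap open. The results concern one synchronization of a wide network, with worst-case weights and data. They do not limit methods that share the cost across training iterations, and they do not count the local work of forming Jacobians.

## Appendix A: Proof of Theorem 1

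### A.1 Proof of the Volume Bound

We write $h$ for differential entropy, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. Put $h^*=\frac m2\log(2\pi e/m)$. By the maximum-entropy property of the Gaussian, a random vector $v\in\mathbb R^m$ satisfies

$$
h(v)\le h^*+\tfrac m2\log\mathbb E\|v\|^2. \tag{4}
$$

In particular, the unit ball $\mathbb B\subset\mathbb R^m$ has $\log\mathrm{vol}(\mathbb B)\le h^*$. Since $m\ge d/20$, we may assume that $m$ is large by taking $k_0$ large.

Consider a protocol with $L+r$ rounds and volume $C\ge1$. For (a), we may assume $C\le NL^2d^2b$. For (b), take $r=0$ and suppose that $C\le\kappa^{1/k_1}$.

**Input distribution.** Use the instances of Section 4 with $K=\lceil LC^3\rceil$. Draw the following independently:

- $z_1$ and all values $f_\ell(u)$, uniformly from $\mathcal Z$;
- the entries of $T$, from $\mathcal N(0,1/m)$ conditioned on $[-1,1]$;
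- the entries of each $A_{t,i}$, from $\mathcal N(0,1/(N'm))$ conditioned on $[-1,1]$.

The conditioning keeps each entry centred and lowers its variance. It lowers the entropy of each entry by $O(\sqrt m\,e^{-m/2})$. Hence

$$
\mathbb E\|v_t\|^2\le1,\qquad h(v_0)\ge h^*-1,\qquad h(\sqrt{N'}A_{t,i})\ge mh^*-1. \tag{5}
$$

Each product $A_t\cdots A_{t'}$ has expected squared Frobenius norm at most $m$. There are at most $r^2$ products, and $r^2m\le L^2d$. By Markov's inequality, the hypothesis of Property 3 holds with probability at least $8/9$. On that event, Assumption 1 holds with a bound $(NLdC)^{O(1)}$, which is at most $\kappa$ if $k_1$ is large.

By Property 2, we can now fix the random bits so that the server outputs $\hat v$ with

$$
\alpha:=\Pr\big[\|\hat v-v_r\|\le2^{-b}\big]\ge\tfrac12 .
$$

**Key lemmas.** Let $\mathcal F_s$ consist of $O_1,\dots,O_{s-1}$ and all uploads before round $s$. For $s\le L+r$, let $\mathcal G_s$ consist of $\mathcal F_s$ and the round-$s$ uploads of all clients outside the team holding $O_s$. Define

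$$
I_s=I(O_s;\mathcal F_s),\qquad D_t=h^*-h(v_t\mid\mathcal F_{L+1+t})\ge0 .
$$

We use four lemmas, proved in the following subsections.

**Lemma 1.** *Let $A$ be a random $m\times m$ matrix with a bounded density of bounded support. For every real $a$,*

$$
\mathrm{vol}\{u\ne0:\ h(Au)\le a\}\ \le\ \mathrm{vol}(\mathbb B)\,\exp\big(a-h(A)/m\big).
$$

**Lemma 2.** *The clients' inputs are independent given $\mathcal F_s$, and also given $\mathcal G_s$. Given $\mathcal G_s$, the object $O_s$ has the same law as given $\mathcal F_s$, and $O_{s+1}$ has the same law as given $\mathcal F_{s+1}$. Moreover, $\sum_sI_s\le C$.*

**Lemma 3.** *$D_0\le4$.*

**Lemma 4.** *For $1\le t\le r$, the quantity $D_t$ is finite and*

$$
D_t\le D_{t-1}+\frac{I_{L+1+t}}{N'm}+5+\log(8+|h^*|+D_t).
$$

**Completing the proof.** The output $\hat v$ is determined by $\mathcal F_{L+r+1}$. On success, $v_r$ lies in a known ball of radius $2^{-b}$. On failure, its conditional second moment is at most $1/(1-\alpha)$. By (4),

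$$
h(v_r\mid\mathcal F_{L+r+1})\le\log2+\alpha\,(h^*-mb\log2)+(1-\alpha)\Big(h^*+\frac m2\log\frac1{1-\alpha}\Big).
$$

Since $b\ge2$ and $m$ is large,

$$
D_r\ge\frac{mb\log2}2-\frac m{2e}-1\ge\frac{mb}5 .
$$

For $r=0$, this contradicts Lemma 3, which proves (b).

For $r\ge1$, let $D=\max_tD_t\ge mb/5$. Lemmas 2–4 give

$$
D\le\frac C{N'm}+4+L\big(5+\log(8+|h^*|+D)\big).
$$

We have $|h^*|\le m^2\le25D^2$, so the terms after the first total $O(L\log D)$. Because $D\ge d/50$ and $d\ge k_0L\log(2d)$, they total at most $D/2$ when $k_0$ is large. Therefore

$$
C\ge\frac{N'mD}2\ge\frac{N'm^2b}{10}.
$$

Finally, $N'\ge N/3$ and $m\ge Ld/(80r)$, which proves (a). ∎

### A.2 Proof of Lemma 1

We use two published results.

- *John's theorem* [16]. If $\mathbb B$ is the ellipsoid of least volume containing a symmetric convex body, then there are unit vectors $u_j$ in the body and weights $w_j>0$ with $\sum_jw_ju_ju_j^\top=I$. Taking traces gives $\sum_jw_j=m$.
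- *The geometric Brascamp–Lieb inequality in entropy form* [17, 18]. For any such $u_j,w_j$, every random vector $x\in\mathbb R^m$ with finite entropy and second moments satisfies $h(x)\le\sum_jw_j\,h(\langle x,u_j\rangle)$.

The map $u\mapsto h(Au)$ is even and upper semicontinuous, so the set in the lemma is symmetric and Borel. By inner regularity, it suffices to bound the volume of a compact symmetric subset $E$ of positive volume.

Let $W\mathbb B$ be the ellipsoid of least volume containing $E$. Apply John's theorem to the convex hull of $W^{-1}E$. The unit vectors $u_j$ are extreme points of this hull, so $Wu_j\in E$.

Let $Z=AW$ have rows $Z_1,\dots,Z_m$. We use the chain rule, then the Brascamp–Lieb inequality, and then the fact that conditioning reduces entropy:

$$
h(Z)=\sum_kh(Z_k\mid Z_{<k})\le\sum_jw_j\sum_kh(\langle Z_k,u_j\rangle\mid Z_{<k})\le\sum_jw_j\,h(AWu_j)\le ma .
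$$

Also $h(Z)=h(A)+m\log|\det W|$. Hence $\log|\det W|\le a-h(A)/m$, and $\mathrm{vol}(E)\le|\det W|\,\mathrm{vol}(\mathbb B)$ gives the claim. ∎

### A.3 Proof of Lemma 2

By Property 1, the announcements before round $s$ are functions of $O_{<s}$. The broadcasts are functions of the announcements and uploads so far. Thus fixing $\mathcal F_s$, and any set of round-$s$ uploads, imposes a separate constraint on each client's input. The inputs remain independent.

Passing from $\mathcal F_s$ to $\mathcal G_s$ adds constraints only outside the team holding $O_s$. Passing from $\mathcal G_s$ to $\mathcal F_{s+1}$ adds constraints only inside that team, which does not hold $O_{s+1}$. This proves the claims about conditional laws.

Finally, let $\Pi$ denote all uploads. The objects are independent, so

$$
\sum_sI_s\le\sum_sI(O_s;\Pi\mid O_{<s})\le H(\Pi)\le C.\qquad∎
$$

### A.4 Proof of Lemma 3

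Let $\delta_\ell$ be the expected total variation distance between the law of $z_\ell$ given $\mathcal F_\ell$ and the uniform law. Then $\delta_1=0$.

For $\ell<L$, condition on $\mathcal G_\ell$. Let $q$ be the law of $z_\ell$, and let $\tau_u\in[0,1]$ be the distance of the law of $f_{\ell+1}(u)$ from uniform. By Lemma 2,

$$
\delta_{\ell+1}=\mathbb E\sum_uq(u)\tau_u\le\delta_\ell+\mathbb E\,\frac1K\sum_u\tau_u\le\delta_\ell+\sqrt{\frac{I_{\ell+1}}{2K}} .
$$

The last step uses Pinsker's and Jensen's inequalities, and the prior independence of the values $f_{\ell+1}(u)$. Summing gives $\delta_L\le\sqrt{LC/K}\le1/C$.

Now condition on $\mathcal G_L$. Let $q$ be the law of $z_L$ and $\tau$ its distance from uniform, so that $\mathbb E\tau=\delta_L$. Let $\mathrm{KL}$ and $\mathrm{KL}_u$ be the relative entropies of the laws of $T$ and $T(u)$ w.r.t. their priors. Then $\sum_u\mathrm{KL}_u\le\mathrm{KL}$ and $\mathbb E\,\mathrm{KL}=I_{L+1}\le C$. By Lemma 2,

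$$
I(v_0;\mathcal F_{L+1})=\mathbb E\sum_uq(u)\,\mathrm{KL}_u\le\mathbb E\Big[\Big(\frac1K+\tau\Big)\mathrm{KL}\Big]\le\frac CK+C\delta_L+\mathbb E(\mathrm{KL}-C)_+ .
$$

The law of $T$ here is also its law given $\mathcal F_{L+1}$. By Bayes' rule, $\mathrm{KL}$ is at most minus the logarithm of the probability, given $O_{\le L}$, of the uploads observed in rounds $1,\dots,L$. These uploads take at most $2^C$ values, so $\Pr[\mathrm{KL}>C+x]\le e^{-x}$ for $x\ge0$.

Each of the three terms above is thus at most 1. Together with (5), this gives $D_0\le4$. ∎

### A.5 Proof of Lemma 4

**Finiteness.** Under the prior, the density of $A_tu$ is bounded uniformly over unit vectors $u$. So $h(A_tu)$ and $\mathbb E\log\|A_tu\|$ are bounded below uniformly over such $u$. By scaling and induction, $\mathbb E\log\|v_t\|$ and $h(v_t\mid O_{\le L+t})$ are finite. Conditioning on the uploads lowers the entropy by at most $C$. Hence $D_t<\infty$.

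**Entropy of the matrix.** Write $\mathcal G=\mathcal G_{L+t}$. Given $\mathcal G$, the matrices $A_{t,i}$ are independent of each other and of $v_{t-1}$. They have bounded densities of bounded support, because the uploads take finitely many values.

Lieb's form of the entropy power inequality [19] states that $h(\sum_iZ_i/\sqrt{N'})\ge\frac1{N'}\sum_ih(Z_i)$ for $N'$ independent random vectors with finite entropies and second moments. Apply it conditionally to $Z_i=\sqrt{N'}A_{t,i}$. Prior independence and Lemma 2 give $\sum_iI(A_{t,i};\mathcal G)\le I_{L+1+t}$. With (5), we obtain

$$
h(A_t\mid\mathcal G)\ge mh^*-1-\frac{I_{L+1+t}}{N'}. \tag{6}
$$

**Entropy of the product.** For each value of $\mathcal G$, let $\phi(u)$ be the entropy of $A_tu$ under the conditional law. By Lemma 2,

$$
\mathbb E\,\phi(v_{t-1})=h^*-D_t,\qquad h(v_{t-1}\mid\mathcal G)=h^*-D_{t-1}.
$$

Put $Q=\lceil\phi(v_{t-1})\rceil$. Given $\mathcal G$ and $Q$, the vector $v_{t-1}$ lies in $\{u:\phi(u)\le Q\}$. Its entropy is at most the logarithm of the volume of that set. So Lemma 1 yields

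$$
h(v_{t-1}\mid\mathcal G)\le H(Q)+h^*+\mathbb EQ-\frac{h(A_t\mid\mathcal G)}m .
$$

Substituting (6) and $\mathbb EQ\le h^*-D_t+1$, we get

$$
D_t\le D_{t-1}+\frac{I_{L+1+t}}{N'm}+2+H(Q). \tag{7}
$$

**Entropy of $Q$.** By (4) and $\log(ex)\le x$, we have $\phi(v_{t-1})\le\pi\,\mathbb E[\|v_t\|^2\mid\mathcal F_{L+1+t}]$. So the positive part of $\phi(v_{t-1})$ has mean at most $\pi$. It follows that

$$
\mathbb E|Q|\le1+2\pi-\mathbb E\,\phi(v_{t-1})\le B:=8+|h^*|+D_t .
$$

Comparing the law of $Q$ with the law on the integers proportional to $e^{-|k|/B}$ gives $H(Q)\le1+\log(1+2B)\le3+\log B$. Substituting this into (7) proves the lemma. ∎
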